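# The Curse of Horizon in Compatible Reward Identification from Deterministic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference feedback allows a reinforcement learning agent to infer a reward function instead of receiving one from a designer. A Markovian reward over $S$ states, $A$ actions, and $H$ stages has only $SAH$ parameters. One may therefore expect polynomially many well-chosen trajectory comparisons to identify the compatible rewards, at least approximately. We prove that this fails for deterministic preferences: even at a fixed accuracy, no adaptive randomized algorithm does much better than sorting all $(SA)^H$ trajectories. First, for $SA\ge 120H\lceil\log_2 (SA)\rceil$, we show that approximating the compatible reward set within Hausdorff distance $4\cdot10^{-6}$ takes $\Omega(\lfloor SA/2\rfloor^{H-2})$ queries. Then, for every $SA\ge2$ and all long enough horizons, we prove a lower bound of order $\max\{SA-1,\sqrt2\}^{(1-\gamma)H}$, at an accuracy that depends only on $\gamma>0$. This bound holds even when the preferences have no ties and determine the normalized reward up to an exponentially small error. It also applies to finding a near-optimal policy under known dynamics. Finally, we show that polynomially many queries suffice to predict every preference with a non-negligible margin.

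## 1. Introduction

A *reinforcement learning* (RL) agent needs a reward function, and writing one by hand is often impractical. *Preference-based RL* (Christiano et al., 2017) obtains it from a human who compares trajectories. To be reused under different dynamics, the learned reward must be accurate on the whole state-action space. Since every comparison costs human time, the basic question is how many are needed.

Drago et al. (2026) formalize this question as *compatible reward identification*: recover, up to a small Hausdorff distance, the set of rewards that explain all the preferences of the labeler. They note that general trajectory utilities require exponentially many queries in the horizon, and they adopt Markovian rewards to avoid this cost. For Bradley-Terry preferences with a fixed reward range, they give a polynomial algorithm. For *deterministic* preferences, they prove an online lower bound of $\Omega(HSA\log(SA))$ for exact identification and give no matching algorithm. The deterministic case measures what can be learned from the ordering alone, without trusting a model of the labeler's noise.

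Classical lower bounds for sorting sums (Fredman, 1976; Dietzfelbinger, 1989) show that recovering an additive order *exactly* is expensive. However, they only hide the relative order of nearly tied alternatives, which need not affect the approximate value of the reward. In this work, we show that the cost persists at constant accuracy.

**Original Contributions.** We consider rewards in $[0,1]$ and arbitrary online, randomized algorithms.

- For *large state-action spaces*, identifying the compatible set to accuracy $4\cdot10^{-6}$ requires $\Omega(\lfloor SA/2\rfloor^{H-2})$ queries (Theorem 4.1). Sorting all trajectories takes $\widetilde O((SA)^H)$.
- For *every* $SA\ge2$, constant accuracy requires $(SA)^{\Omega(H)}$ queries, even when the preferences essentially determine the reward. The same holds for returning a single reward, or a near-optimal policy under known dynamics (Theorem 5.1). Thus, a reward can be identifiable and still not be efficiently learnable.
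- For *preference prediction*, $\widetilde O((SAH)^2/\eta)$ queries suffice to order correctly all pairs of trajectories whose returns differ by more than $\eta H$ (Theorem 6.1).

Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2. Setting

In this section, we recall the model of Drago et al. (2026), with $R_{\max}=1$.

**Notation.** We write $[\![a,b]\!]:=\{a,\dots,b\}$ and $[\![b]\!]:=[\![1,b]\!]$. The Hamming distance is $d_{\rm Ham}$, and $\|x\|_p$ is the distance from an integer $x$ to the nearest multiple of $p$.

**Trajectories and Rewards.** Let $n:=SA$. We number the state-action pairs from $0$ to $n-1$ and call them *options*. A trajectory is any $\tau\in[\![0,n-1]\!]^H$. A reward is a vector $r=(r_h(i))\in[0,1]^{nH}$, and its return is $u_r(\tau):=\sum_h r_h(\tau_h)$.

**Preference Generation.** A *query* is a pair $(\tau,\tau')$. Its *value* under $r$ is $u_r(\tau)-u_r(\tau')$, and it is a *tie* if this value is zero. The labeler reports the sign, in $\{-1,0,1\}$, of the value under the true reward $r^*$. In Drago et al. (2026), a tie produces a fair coin flip. That feedback can be simulated from ours, so our lower bounds apply to it.

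**Definition 2.1** (Compatible Reward Set). *The set $\mathcal R(r^*)$ consists of the rewards in $[0,1]^{nH}$ that give the same answer as $r^*$ to every query.*

Preferences are invariant to stage-wise translations and positive scaling. We therefore define the *normalized reward*, with $0/0:=0$, as
$$\bar r_h(i):=\frac{r_h(i)-r_h(0)}{\max_{h',i'}|r_{h'}(i')-r_{h'}(0)|}.$$
We call $r^*$ *$\Delta$-identifiable* if $\|\bar r-\bar r^*\|_\infty\le\Delta$ for all $r\in\mathcal R(r^*)$.

## 3. Queries and Learning Problems

In this section, we define the learning goals and the argument shared by our lower bounds. Let $\mathcal H$ be the Hausdorff distance induced by $\|\cdot\|_\infty$.

**Definition 3.1** (PAC Algorithm). *An algorithm is $(\varepsilon,\delta)$-PAC for one of the following goals if, for every $r^*$, it returns the required output with probability at least $1-\delta$.*

1. Set identification: *a set $\widehat{\mathcal R}$ with $\mathcal H(\widehat{\mathcal R},\mathcal R(r^*))\le\varepsilon$.*
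2. Reward identification: *a vector $\widehat r$ with $\|\widehat r-\bar r\|_\infty\le\varepsilon$ for some $r\in\mathcal R(r^*)$.*
3. Policy identification: *given the dynamics, a policy whose expected return under $r^*$ is within $\varepsilon$ of the optimum.*

*Its* query complexity *is the maximum number of queries it makes.*

The problem of Drago et al. (2026) is the first goal, with $\widehat{\mathcal R}$ the set of rewards that agree with $r^*$ on the queries made. Sorting all trajectories determines $\mathcal R(r^*)$ with $O(n^HH\log n)$ queries.

Our hard instances depend on a *ratio* $\rho$, which the learner must find, and on a *key* $\theta$, which hides it.

**Lemma 3.1** (Hidden Key). *Consider rewards $r^{\rho,\theta}$, with $\rho\in\{\rho_0,\rho_1\}$ and $\theta$ in a finite set. Suppose that:*

*(a) every query has a* default answer *that both $r^{\rho_0,\theta}$ and $r^{\rho_1,\theta}$ give, for all but a fraction $\omega$ of the keys;*

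*(b) for each $\theta$, no output is correct for both $r^{\rho_0,\theta}$ and $r^{\rho_1,\theta}$.*

*Then an algorithm with failure probability at most $\delta$ on each of these rewards has query complexity at least $(1-2\delta)/\omega$.*

*Proof.* Let $Q$ be the query complexity. Fix the algorithm's randomness and feed it default answers for at most $Q$ queries. For at least a fraction $1-Q\omega$ of the keys, this is its actual run under both ratios, so it fails under one of them. Averaging over a uniform $(\rho,\theta)$ and over the randomness gives $\delta\ge(1-Q\omega)/2$. $\square$

## 4. Large State-Action Spaces

In this section, we give a lower bound with explicit constants.

**Theorem 4.1** (Query Complexity LB – Explicit Accuracy). *Let $H\ge3$, $SA\ge120H\lceil\log_2(SA)\rceil$, and $\varepsilon\le4\cdot10^{-6}$. Every $(\varepsilon,\delta)$-PAC algorithm for set identification has query complexity at least*
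$$(1-2\delta)\,\lfloor SA/2\rfloor^{H-2}.$$

For example, take $SA=20{,}000$, $H=10$, and $\delta=1/4$. The bound is $5\cdot10^{31}$, whereas $HSA\log_2(SA)\approx3\cdot10^6$. Together with sorting, the theorem shows that the query complexity in this regime is $(SA)^{(1\pm o(1))H}$ as $H\to\infty$.

The proof places two chains of rewards, $1,2,4,\dots$ and $\rho,2\rho,4\rho,\dots$, in two stages. Comparisons fix each chain up to scale. Hence any information on the ratio of their smallest elements carries over to their largest ones, which are of constant size after normalization. The other $H-2$ stages encode the key, and only a query that guesses the whole key can tell the two ratios apart. The main difficulty is to show that none of the other, exponentially many, combinations of rewards reveals $\rho$ or part of the key.

## 5. Arbitrary State-Action Spaces

In this section, we remove the condition on $SA$. We also show that the hardness comes neither from ties nor from having to describe a large compatible set.

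**Theorem 5.1** (Query Complexity LB – Identifiable Rewards). *For every $\gamma\in(0,1)$, there are $\varepsilon,c>0$ and $H_0$ with the following property. For all $SA\ge2$ and $H\ge H_0$, there is a finite family of rewards such that:*

1. *each member gives distinct returns to distinct trajectories and is $(SA)^{-cH}$-identifiable;*
2. *every algorithm that is $(\varepsilon,\delta)$-PAC on the family, for set or reward identification, has query complexity at least*
$$(1-2\delta)\max\{SA-1,\sqrt2\}^{(1-\gamma)H};$$
3. *if $S,A\ge2$, the same bound holds for policy identification, under fixed and known dynamics in which every trajectory is feasible.*

The constants depend only on $\gamma$, but the proof gives an extremely small $\varepsilon$ and an extremely large $H_0$. Stochastic transitions are necessary for the last claim: under known deterministic dynamics, backward induction finds an optimal policy with at most $SAH$ comparisons.

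When $SA$ is small, the chains must be spread over many stages. Sums of elements of a doubling chain then cover every scale, and they would measure $\rho$. We need a way to enforce a large ratio between two rewards without creating values of intermediate size.

A *signed sum* of $\mathbf w\in\mathbb R^g$ is a number $\langle\mathbf q,\mathbf w\rangle$ with $\mathbf q\in\{-1,0,1\}^g$. If it is zero, $\mathbf q$ is a *relation* of $\mathbf w$. We call $\mathbf w$ *rigid* if every real vector satisfying all its relations is a multiple of $\mathbf w$.

**Lemma 5.2** (Rigid Vector with a Gap). *For every large enough power of two $m$, there are a prime $p\ge m^m/2$ and a rigid $\mathbf w\in[\![0,p]\!]^g$, with $g\le28m$, such that $1$ and $p$ are entries of $\mathbf w$ and no signed sum $x$ of $\mathbf w$ has $\|x\|_p\in[p^{0.01},p^{0.99}]$.*

Chains built from this vector only produce values whose logarithm in base $p$ is nearly an integer. The two chains and the key can thus be interleaved in disjoint ranges of magnitude.

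## 6. Preference Prediction

In this section, we show that predicting the labeler's answers is much easier than identifying the reward.

**Theorem 6.1** (Query Complexity Upper Bound – Prediction). *Let $\eta\in(0,1)$ and $d:=SAH$. A deterministic algorithm makes $O(d^2\eta^{-1}\log(2d/\eta))$ queries and returns a reward $\widehat r$ such that, for all $\tau,\tau'$,*
$$u_{r^*}(\tau)-u_{r^*}(\tau')>\eta H\quad\Longrightarrow\quad u_{\widehat r}(\tau)>u_{\widehat r}(\tau').$$

The algorithm is a cutting-plane method that tests the order induced by the centroid of the candidate rewards on a grid of returns. We make no claim about its running time.

## 7. Conclusions

We have shown that Markovian rewards do not remove the curse of horizon under deterministic preferences. At a small constant accuracy, compatible reward identification has query complexity $(SA)^{\Theta(H)}$, and for large problems exhaustive sorting has the optimal exponent. The obstruction persists for identifiable rewards and for policy identification, but not for prediction with a margin.

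**Future Work.** Our instances are worst-case and have stage-dependent rewards. We leave open the largest accuracy at which the exponential bound holds, and the case of stationary rewards.

# A. Omitted Proofs

## A.1. Proof of Theorem 4.1

Call an integer *sparse* if it is a sum, possibly empty, of terms $\pm2^j$ whose exponents are nonnegative and pairwise at least $6$ apart. For an interval $I$, write $2^{\mathbb Z}I:=\bigcup_{j\in\mathbb Z}2^jI$.

**Lemma A.1.** *If $x_1,x_2,x_3$ are sparse and $\lambda\in2^{\mathbb Z}[7/5,10/7]$, then*
$$|x_1+x_2+\lambda x_3|\ge\tfrac1{200}\max\{|x_1+x_2|,|\lambda x_3|\}.$$

*Proof.* We may assume that $x_1+x_2\neq0$ and $x_3\ne0$. A sparse number differs from its leading term $\pm2^a$ by at most $2^a/63$. Hence $|\lambda x_3|\in2^{\mathbb Z}[1.377,1.452]$.

Delete the leading terms of $x_1$ and $x_2$ for as long as they are opposite. Let $a$ be the largest remaining exponent.

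- If one number is now zero, or the leading terms are equal, then $|x_1+x_2|$ is within a factor $1\pm1/63$ of a power of two.
- If the leading exponents differ by one, then $|x_1+x_2|/2^a$ is within $1/42$ of $1/2$ or of $3/2$.
- If they differ by at least two, then $|x_1+x_2|/2^a$ is within $1/4+5/252<0.27$ of $1$.

In all cases, $|x_1+x_2|\in2^{\mathbb Z}[0.73,1.27]$. The smaller of $|x_1+x_2|$ and $|\lambda x_3|$ is therefore at most $1.452/1.46<0.995$ times the larger. $\square$

We also use the *non-adjacent form* (Reitwiesner, 1960). Every integer is uniquely a sum of terms $\pm2^j$, $j\ge0$, with exponents pairwise at least $2$ apart, and no representation as a sum of signed powers of two has fewer terms.

**Construction.** Let
$$\ell:=\lceil\log_2n\rceil,\quad L:=H-2,\quad k:=\lfloor n/2\rfloor,\quad \sigma:=2^{30\ell},\quad E:=30\ell(L+1),\quad T:=2^E.$$
Note that $T\ge\sigma\ge n^{30}>10^6L$. The key is $\theta\in[\![0,k-1]\!]^L$, and the ratios are $\rho_0:=7/5$ and $\rho_1:=10/7$. Set $z:=28/5$ if $\rho=\rho_0$, and $z:=8$ if $\rho=\rho_1$. We describe the reward $720T\cdot r^{\rho,\theta}$.

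At a *key stage* $h\in[\![L]\!]$, the option $i$ with binary digits $i_0,\dots,i_{\ell-1}$ (least significant first) has reward
$$B_h(i)+20\cdot\mathbf 1\{i=2\theta_h+1\},\qquad B_h(i):=\sum_{j=0}^{\ell-1}i_j\sum_{e=0}^42^{30(\ell h+j)+6e}.$$
Let $\Sigma:=\sum_hB_h(1)$ and $t:=\Sigma+20L+z$.

At the *control stages* $L+1$ and $L+2$, the options are split into groups. Each group has an integer *tag* and a set of *offsets*. The reward of an option is $3T$ times its tag, plus its offset. For $i\in[\![0,6]\!]$, let
$$C_i:=\{0\}\cup\{2^j,2^{j+1}:0\le j<E,\ j\equiv i \bmod 7\}.$$
The groups are as follows.

| Stage | Offsets at tag $0$ | Offsets at tag $15$ | Tags of the 14 groups $C_i$, $\rho C_i$ |
|---|---|---|---|
| $L+1$ | $\{0,8\}$ | $\{0,1,2\}$ | $1,\dots,14$ |
| $L+2$ | $t+\rho\{0,1\}$ | $\rho\{0,4,8\}$ | $15+16j$, for $j\in[\![14]\!]$ |

We call a group *scaled* if its definition involves $\rho$. Each control stage uses $4E+19\le120\ell H\le n$ options, and the remaining options duplicate the offset $0$ of $C_0$. The assignment of options to these positions is the same in all instances. The offsets lie in $[0,10T/7]$ and the tags are at most $239$, so $r^{\rho,\theta}\in[0,1]^{nH}$.

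**Default Answers.** Fix a query. Write the contribution of the key stages as $Z+V$, where $Z$ comes from the terms $B_h$ and $|V|\le20L$.

The exponents occurring in the $B_h$ are distinct multiples of $6$ in $[30\ell,E-6]$. Thus $Z$ is a sparse multiple of $\sigma$ with $|Z|\le T/63$. If the two trajectories agree on the key stages, then $Z=V=0$. Otherwise, $Z$ has at least five terms.

*Case 1: the two trajectories have different total tags.* The tags decide the answer, because everything else contributes at most $20T/7+T/63+20L<3T$ in absolute value.

In absolute value, tag differences are at most $15$ at stage $L+1$, and nonzero tag differences are at least $15$ at stage $L+2$. At both stages, the difference $15$ occurs only between tags $0$ and $15$. Two cases remain.

*Case 2: at each control stage, both trajectories use the same group.* The value is $\xi+\rho\upsilon+V$. Here $\xi$ is $Z$ plus the offset differences from unscaled groups, and $\rho\upsilon$ is the sum of those from scaled groups. The integers $\xi$ and $\upsilon$ do not depend on $(\rho,\theta)$. Apart from the factor $\rho$, each of the two offset differences is sparse with at most two terms.

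For every real $\rho\in[7/5,10/7]$, we have
$$|\xi+\rho\upsilon|\ge\tfrac1{200}\max\{|\xi|,|\rho\upsilon|\}.\tag{1}$$
This is trivial if neither group is scaled, and it is Lemma A.1 if exactly one is. If both are, divide by $\rho$ and apply Lemma A.1 with $x_3=Z$ and $\lambda=1/\rho\in\frac12[7/5,10/7]$. By (1) and continuity, $\xi+\rho\upsilon$ has the same sign at $\rho_0$ and $\rho_1$.

If $Z=0$, this sign is the answer. If $Z\ne0$, we claim that $|\xi|>\sigma/8$. Otherwise, every term of the non-adjacent form of $-\xi$ has absolute value at most $\frac32|\xi|<\sigma/4$. Appending these terms to those of $Z$ gives the non-adjacent form of $Z-\xi$, with at least five terms. But $Z-\xi$ is a sum of at most four signed powers of two, a contradiction. Hence $|\xi+\rho\upsilon|>\sigma/1600>|V|$, and $V$ does not affect the answer.

*Case 3: the tag differences are $15$ and $-15$.* After possibly swapping the trajectories, the value is $t+Z+V+e$, where
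$$e=a'-a+\rho(b'-b),\qquad a'\in\{0,1,2\},\ a\in\{0,8\},\ b'\in\{0,1\},\ b\in\{0,4,8\}.$$
In particular, $|e|<20$. If $\Sigma+Z\neq0$, then $|\Sigma+Z|\ge\sigma$, and its sign is the answer.

Suppose that $\Sigma+Z=0$. Base-$64$ expansions with digits in $\{-1,0,1\}$ are unique. So at each key stage, the query compares option $2c_h$ with option $2c_h+1$, for some $\mathbf c\in[\![0,k-1]\!]^L$. Its value is then
$$20\,d_{\rm Ham}(\mathbf c,\theta)+z+e,\tag{2}$$
which is positive whenever $\theta\neq\mathbf c$.

Therefore, condition (a) of Lemma 3.1 holds with $\omega=k^{-L}$.

**Separation.** Let $r\in\mathcal R(r^{\rho,\theta})$. For each $j\in[\![0,E]\!]$, both control stages contain a pair of options in a common unscaled group whose offsets differ by $2^j$. Any two such pairs, one from each stage, form a tie. Hence all such pairs have the same reward difference $x_j$ under $r$. The triples $\{0,2^j,2^{j+1}\}$ give $x_{j+1}=2x_j$. In the same way, the scaled groups define numbers $y_j$ with $y_{j+1}=2y_j$.

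By (2), a query with $\mathbf c=\theta$ is a tie when $e=-z$.

- For $\rho_0$, this happens at $(a',a,b',b)=(1,8,1,0)$ and $(0,0,0,4)$. Subtracting the two ties gives $x_0-x_3+y_0+y_2=0$, that is, $5y_0=7x_0$.
- For $\rho_1$, it happens at $(2,0,1,8)$ and $(0,8,0,0)$. This gives $x_1+x_3+y_0-y_3=0$, that is, $7y_0=10x_0$.

In both cases, $y_E=\rho x_E$.

Read $x_E$ and $y_E$ from fixed pairs of options, and let $\phi(r):=y_E-\frac75x_E$. This functional is $4.8$-Lipschitz for $\|\cdot\|_\infty$. It vanishes on $\mathcal R(r^{\rho_0,\theta})$ and equals $1/(35\cdot720)$ at $r^{\rho_1,\theta}$. Thus
$$\mathcal H\big(\mathcal R(r^{\rho_0,\theta}),\mathcal R(r^{\rho_1,\theta})\big)\ge\frac1{120960}>2\varepsilon.$$
The triangle inequality gives condition (b), and Lemma 3.1 concludes the proof. $\square$

## A.2. Proof of Lemma 5.2

By Bertrand's postulate, there is a prime $p\in(m^m/2,m^m)$. Note that $p^{0.01}$ grows faster than any exponential in $m$.

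**A Rigid Vector.** Let $\mathbf M$ be an $m\times m$ Hadamard matrix, with rows and columns indexed from $0$. Its entries are $\pm1$, and $\mathbf M^\top\mathbf M=m\mathbf I$. Let $p_0,\dots,p_{m-1}$ be the base-$m$ digits of $p$. Define $\mathbf v\in\mathbb Z^{3m}$ by listing
$$x_i:=m^i\ \ (0\le i<m),\qquad \mathbf y:=\mathbf M\mathbf x,\qquad z_j:=\sum_{i:p_i\ge j}x_i\ \ (1\le j<m),\qquad \sum_jz_j=p.$$
The last three definitions are relations of $\mathbf v$, and so are the identities $x_{i+1}=(\mathbf M^\top\mathbf y)_i$. Together they determine every entry from $x_0$. Thus $\mathbf v$ is rigid, with first entry $1$ and last entry $p$.

**Construction of $\mathbf w$.** Let $T:=2^{10m}$. For signed sums $a,b$ of $\mathbf v$, let
$$I_{a,b}:=\{t\in[\![0,T-1]\!]:\|a+tb\|_p\le T\}.$$
There are at most $3^{6m}<T$ such pairs. We can therefore fix $t\in[\![0,T-1]\!]$ such that no $I_{a,b}$ equals $\{t\}$.

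For $\alpha\in\mathbb Z_p$, to be chosen below, let $\beta:=t\alpha+1$. Taking residues in $[\![0,p-1]\!]$, let $\mathbf w$ consist of:

1. the residues of $\alpha\mathbf v$;
2. the residues of $\beta\mathbf v$;
3. the residues of $2^i\alpha$, for $0\le i<10m$;
4. the entry $1$;
5. $11m$ copies of $p$.

Its length is $27m+1$.

**Rigidity.** If a signed sum of at most $11m$ entries from parts 1–4 vanishes modulo $p$, then copies of $p$ complete it to a relation of $\mathbf w$.

Let $\mathbf w'$ satisfy all relations of $\mathbf w$. After subtracting a multiple of $\mathbf w$, we may assume that it vanishes on one copy of $p$, and hence on all of them. Its first part then satisfies all relations of $\mathbf v$, so it equals $\lambda\mathbf v$ for some $\lambda$. The last entry of the first part of $\mathbf w$ is $0$, which is itself a relation. Thus $\lambda p=0$. The second part of $\mathbf w'$ vanishes for the same reason.

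Finally, let $t_i$ be the binary digits of $t$. The congruences $2^i\alpha\equiv\alpha+\sum_{j<i}2^j\alpha$ and $1\equiv\beta-\sum_it_i2^i\alpha$ force parts 3 and 4 to vanish. So $\mathbf w'=0$.

**Gap.** A signed sum of $\mathbf w$ is congruent to $(a+c+tb)\alpha+b+e$. Here $a,b$ are signed sums of $\mathbf v$, $|c|<T$, and $|e|\le1$. There are at most $3^{16m+1}$ tuples $(a,b,c,e)$, and they do not depend on $\alpha$.

If $a+c+tb\not\equiv0$, a uniform $\alpha$ makes the sum uniform modulo $p$. It is then within $p^{0.99}$ of a multiple of $p$ with probability at most $3p^{-0.01}$. By a union bound, some $\alpha$ avoids this for all such tuples. Fix this $\alpha$.

If $a+c+tb\equiv0$, the sum is congruent to $b+e$, and $t\in I_{a,b}$. So $I_{a,b}$ contains some $t'\ne t$, and $\|(t-t')b\|_p\le2T$. If $\|b\|_p<p/(2T)$, then $\|(t-t')b\|_p=|t-t'|\,\|b\|_p$, whence $\|b\|_p\le2T$. Therefore, either $\|b+e\|_p\le2T+1<p^{0.01}$ or $\|b+e\|_p\ge p/(2T)-1>p^{0.99}$. $\square$

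## A.3. Proof of Theorem 5.1

**Parameters.** Let $h_2$ be the binary entropy. Choose $\nu\in(0,1/10)$ with
$$(1-4\nu)(1-\nu)(1-\nu-h_2(\nu))\ge1-\gamma,$$
and an integer $D\ge4$ with $D^\nu\ge2$. Take $p,\mathbf w,g$ from Lemma 5.2, with $m$ large in terms of $\nu$ and $D$. Then take $H$ large in terms of all these constants. All asymptotic estimates are uniform in $n$.

Let $M$ be the power of two in $[p^{0.1},2p^{0.1})$. The ratios are $\rho_0:=3M/2$ and $\rho_1:=2M$. Set
$$\Lambda:=\lceil p^{0.2}\rceil,\quad \kappa:=\Big\lfloor\frac{\log p}{2\log(4D)}\Big\rfloor,\quad \ell:=\lceil\log_2n\rceil,\quad J:=\lceil H\ell/\kappa\rceil,\quad P:=p^{2J}.$$
Then $p^J\ge n^H$. Since $\kappa$ grows like $m\log m$, we also have $4g/\kappa\le\nu$. Let $L:=\lfloor(1-3\nu)H\rfloor$ if $n\ge3$, and $L:=\lfloor(1-3\nu)H/2\rfloor$ if $n=2$.

**Construction.** We first define an auxiliary reward $f=f^{\rho,\theta}$ with maximum $P$. Its six parts occupy disjoint stages. Option $0$ always has reward $0$, as does every option not mentioned.

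*Decision stages.* If $S,A\ge2$, fix a state $s_1$ and an action $a_1$ that do not occur in option $0$. Stage $1$ pays $\rho P/p$ for action $a_1$, and stage $2$ pays $P$ for state $s_1$. Otherwise, both stages pay $0$.

*Chains.* The first chain consists of the vectors $p^j\mathbf w$, for $0\le j<2J$. The second consists of the vectors $\rho p^j\mathbf w$, for $0\le j<2J-1$. A batch of $g$ stages hosts up to $n-1$ such vectors, one on each nonzero option, with one entry per stage. As $\ell\le n-1$, the chains use at most $g(4J/(n-1)+1)\le\nu H+5g$ stages.

*Ladder.* In $\log_2M+1$ further stages, option $1$ pays $1,1,2,4,\dots,M/2$, respectively. These rewards sum to $M$.

*Key blocks.* Call *slots* the numbers $\lceil p^{0.3}\rceil(4D)^ip^j$, for $0\le i<\kappa$ and $0\le j<J$. Consecutive slots have ratio at least $4D$. Each of $L$ blocks receives $\ell$ slots $\sigma_0,\dots,\sigma_{\ell-1}$ of its own. A reward in a block is a *base value* plus a *bonus*. Each block has $k$ distinguished comparisons, called *probes*, and the key $\theta$ selects one probe per block.

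- If $n\ge3$, a block is one stage. The option with base-$D$ digits $i_0,i_1,\dots$ has base value $\sum_ji_j\sigma_j$. The probes are the pairs of options $(i,i-1)$ with $D\nmid i$. If the key selects $(i,i-1)$, all options $i'\ge i$ get the bonus $\Lambda/L$. We have $k=n-1$ if $n\le D$, and $k\ge(n-1)/2$ otherwise. Thus $k\ge\max\{2,(n-1)^{1-\nu}\}$.
- If $n=2$, a block is two stages, in which option $1$ has base values $\sigma_0$ and $2\sigma_0$. The $k=2$ probes give these two rewards the coefficients $(1,0)$ and $(-1,1)$. The second reward always gets the bonus $\Lambda/L$. The first gets it exactly when the key selects $(1,0)$.

In both cases, every probe has base value $\sigma_0$. Its net bonus is $\Lambda/L$ if it is selected, and $0$ otherwise.

*Gate.* In one further stage, the base value of option $1$ is the sum of the slots $\sigma_0$ of all blocks, and its bonus is $\Lambda+M$.

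*Free stages.* The remaining stages are $H-F,\dots,H$, and they pay $0$. The counts above give $F\ge\nu H$.

We now break ties by setting
$$r^{\rho,\theta}_h(i):=\frac1{2P}\Big(f_h(i)+\frac{i\,n^{h-1}}{Ln^H}\Big)\in[0,1].$$
All entries of $f$ are multiples of $1/L$. So $r^{\rho,\theta}$ orders trajectories first by their $f$-return, and then as base-$n$ numbers with the last stage most significant. This order is strict, and the tie-breaking rule does not depend on $(\rho,\theta)$. It therefore suffices to find default answers for $f$.

**Default Answers.** Fix a query and write its $f$-value as
$$X+U+\rho Y+Z+V.$$
Here $X$ comes from the first chain and stage $2$, $U$ from the ladder, and $\rho Y$ from the second chain and stage $1$. The terms $Z$ and $V$ collect the base values and the bonuses, respectively, of the blocks and the gate. The integers $X,U,Y,Z$ do not depend on $(\rho,\theta)$. Moreover, $|U|\le M$ and $|V|\le4\Lambda$.

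Define the *phase* of $x\neq0$ as $\log_p|x|$ modulo $1$. Two numbers with different phases cannot cancel.

*The chains and the ladder.* We have $X=\sum_jp^j\xi_j$, where each $\xi_j$ is a signed sum of $\mathbf w$. Stage $2$ supplies $\xi_{2J}\in\{-1,0,1\}$.

We claim that a nonzero $X$ has phase in $[-0.02,0.02]$. Otherwise, $p^{0.02}<|X|/p^j<p^{0.98}$ for some $j\ge0$. Since $|\xi_i|\le gp$, the integer $N:=\sum_{i\ge j}p^{i-j}\xi_i$ is within $2g$ of $X/p^j$. Then $\|\xi_j\|_p=\|N\|_p\in[p^{0.01},p^{0.99}]$, contradicting Lemma 5.2. The same claim holds for $Y$.

Let $\rho$ range over the whole interval $[3M/2,2M]$. If $Y\ne0$, then $|\rho Y|\ge1.5M$ and $\rho Y$ has phase in $[0.07,0.13]$. By the claim, the integer $X+U$ either has absolute value at most $1.1M$ or has phase in $[-0.03,0.03]$. So, if both terms are nonzero, the larger in absolute value is at least $4/3$ times the smaller. Consequently,
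$$G(\rho):=X+U+\rho Y\ \text{ is either identically zero, or always nonzero with phase in }[-0.04,0.14].\tag{3}$$

*The blocks and the gate.* The number $Z$ is a combination of slots with integer coefficients in $[-D,D]$. There are three cases.

1. Some coefficient is nonzero. If $\sigma$ is the largest such slot, then $2\sigma/3\le|Z|\le(D+1)\sigma$. For every $v\in I:=[-4\Lambda,4\Lambda]$, the number $Z+v$ is nonzero with phase in $[0.29,0.81]$.
2. All coefficients vanish, and the gate reward has coefficient $0$. Then the trajectories agree on all blocks, so $Z=V=0$. Set $I:=\{0\}$.
3. All coefficients vanish and, after possibly swapping the trajectories, the gate reward has coefficient $1$. Then $Z=0$, and on each block the query is the negative of a probe. If $\mathbf c$ lists these probes, then
$$V=M+\frac{\Lambda}{L}\,d_{\rm Ham}(\mathbf c,\theta).\tag{4}$$
Unless $d_{\rm Ham}(\mathbf c,\theta)<\nu L$, we have $V\in I:=[\nu\Lambda,2\Lambda]$. All elements of $I$ have phase in $[0.19,0.21]$.

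In each case, $I$ depends only on the query. By (3), the function $G(\rho)+Z+v$ is either identically zero or nowhere zero on $[3M/2,2M]\times I$. Its sign is therefore constant, and we take it as the default answer.

The only exceptional keys are those in the Hamming ball of case 3. Since $k\ge2$, their fraction is at most
$$2^{h_2(\nu)L}k^{\nu L}k^{-L}\le k^{-(1-\nu-h_2(\nu))L}\le\max\{n-1,\sqrt2\}^{-(1-\gamma)H}=:\omega.$$
This proves condition (a) of Lemma 3.1.

**Identifiability.** Let $r\in\mathcal R(r^{\rho,\theta})$. Translate and rescale it to $r'$, so that $r'_h(0)=0$ for all $h$ and the entry $1$ of the vector $p^0\mathbf w$ has $r'$-value $1$. All entries of $r'$ are nonnegative, because option $0$ is the worst at every stage. Let $\zeta:=r'_{H-F}(1)>0$.

Consider a tie of $f$ that does not involve the free stages. Giving option $1$ at stage $H-F$ to either trajectory, and option $0$ to the other, makes the former win. Hence
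$$\text{every such tie has }r'\text{-value in }(-\zeta,\zeta).\tag{5}$$

Next, list the $n^F$ choices for the last $F$ stages in increasing order. Each choice beats its predecessor even when only the predecessor has option $1$ at stage $H-F$. The entry $1$ of $p^0\mathbf w$ beats the last choice in the same way. Summing these inequalities gives $n^F\zeta<1$.

Each relation of $\mathbf w$ is realized by a query on each chain vector. By rigidity, there is a constant $C$, depending only on $\mathbf w$, with the following property: a vector that satisfies all relations up to $\zeta$ is within $C\zeta$ of $x\mathbf w$, where $x$ is its coordinate at the entry $1$.

Let $x_j$ be this coordinate of $r'$ for the vector $p^j\mathbf w$. The entry $p$ of one chain vector ties with the entry $1$ of the next. By (5), $|x_{j+1}-px_j|\le(C+1)\zeta$. Since $x_0=1$, it follows that $x_j=p^j(1+O(\zeta))$.

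The first ladder reward ties with the entry $1$ of $p^0\mathbf w$, and each later one ties with the sum of its predecessors. So $r'=f+O(\zeta)$ on the ladder rewards.

Let $\mathbf q^*$ be the query of case 3 with $\mathbf c=\theta$ that involves only the blocks and the gate. By (4), its $f$-value is $M$. It ties with the whole ladder, so its $r'$-value is $M+O(\zeta)$. Moreover, the entry $\rho$ at the bottom of the second chain ties with:

- $\mathbf q^*$ plus the last ladder reward, if $\rho=\rho_0$;
- $\mathbf q^*$ plus the whole ladder, if $\rho=\rho_1$.

Its $r'$-value is therefore $\rho+O(\zeta)$. This estimate propagates along the second chain as it did along the first.

The nonzero decision rewards tie with the tops of the chains. Every remaining entry has $f$-value below $p^J$, so its $r'$-value lies in $[0,x_J]$. Altogether,
$$\|r'-f\|_\infty=O(P\zeta+p^J)=O(Pn^{-F}),\qquad\text{and hence}\qquad\|\bar r-f/P\|_\infty=O(n^{-\nu H}).\tag{6}$$
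This proves the first claim of the theorem, with $c:=\nu/2$.

**Separation.** Let $\varepsilon:=1/p$. The tops of the two chains are entries with $f$-values $P$ and $\rho P/p$. Let $x(r)$ and $y(r)$ be their rewards under $r$, each measured from option $0$ of its stage. We verify condition (b) for each goal.

*Reward identification.* By (6), $y(\bar r)=\rho/p+o(1)$ on $\mathcal R(r^{\rho,\theta})$. The two values of $\rho/p$ differ by $M/(2p)>3\varepsilon$.

*Set identification.* The functional $y-\frac{3M}{2p}x$ is $4$-Lipschitz. It is $o(1)$ on $\mathcal R(r^{\rho_0,\theta})$, by (6) and because the denominator in the definition of $\bar r$ is at most $1$. At $r^{\rho_1,\theta}$, it equals $M/(4p)+o(1)$. The two compatible sets are thus at Hausdorff distance at least $M/(16p)-o(1)>2\varepsilon$.

*Policy identification.* Let the initial state and all transitions be uniform, except for the transition from stage $1$ to stage $2$. There, action $a_1$ leads to $s_1$ with probability $1/2$, and every other action does so with probability $1/2+7M/(4p)$. The remaining probability is spread uniformly over the other states.

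The first action has no effect on the states after stage $2$. Under $f/(2P)$, the advantage of $a_1$ over any other first action is $(\rho-7M/4)/(2p)$. This is $-M/(8p)$ for $\rho_0$ and $M/(8p)$ for $\rho_1$. Every policy therefore loses at least $M/(16p)$ under one of the two ratios. Passing to $r^{\rho,\theta}$ changes each return by at most $1/(2P)$, so this loss still exceeds $\varepsilon$.

Lemma 3.1 now gives the second and third claims. $\square$

## A.4. Proof of Theorem 6.1

Let $K\subset\mathbb R^d$ be a convex body with centroid $c$. Let $\phi$ be a nonzero linear functional with standard deviation $\varsigma$ under the uniform distribution on $K$. We use two facts:

- $|\phi(r)-\phi(c)|\le(d+1)\varsigma$ for all $r\in K$ (Kannan et al., 1995);
- the set $\{\phi<\phi(c)-\varsigma/5\}$ contains at least a fraction $1/e-1/5$ of the volume of $K$ (Bertsimas & Vempala, 2004).

**Algorithm.** Let $\beta:=\eta/(122d)$ and start with $K:=[-1,2]^d$. For a query $q$, let $\phi_q$ be its value divided by $H$, and let $\varsigma_q$ be the standard deviation of $\phi_q$ on the current $K$. Call $q$ *wide* if $\varsigma_q\ge10\beta^2$. Repeat the following steps.

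1. Group the trajectories into classes according to $\lfloor u_c(\tau)/(\beta H)\rfloor$. Pick one representative per nonempty class and compare consecutive representatives.
2. If some wide query has $|\phi_q(c)|\le\varsigma_q/10$, ask one such query.
3. Orient each query just asked so that $\phi_q(r^*)\ge0$. If one of them is wide and has $\phi_q(c)\le\varsigma_q/10$, replace $K$ with $K\cap\{\phi_q\ge-\beta^2\}$. Otherwise, return $\widehat r:=(c+\mathbf 1)/3$.

**Query Complexity.** By the second fact, each cut removes at least $1/6$ of the volume. The $\ell_\infty$-ball of radius $\beta^2/2$ around $r^*$ is never cut. So there are $O(d\log(1/\beta))$ rounds. Each round has at most $4/\beta$ classes, and hence at most $4/\beta$ queries.

**Correctness.** At termination, every query satisfies $\varsigma_q\le10\max\{|\phi_q(c)|,\beta^2\}$. By the first fact, the true returns within a class differ by at most $21d\beta H$.

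If $r^*$ reverses the order of two consecutive representatives, their query is not wide. By the first fact, the reversal has size at most $20d\beta^2H$. Hence $u_c(\tau)\le u_c(\tau')$ implies
$$u_{r^*}(\tau)-u_{r^*}(\tau')\le\Big(42d\beta+\frac4\beta\cdot20d\beta^2\Big)H=\eta H.$$
Since $\widehat r$ and $c$ induce the same order, the theorem follows. $\square$

# B. Related Works

In this appendix, we compare our results with the closest literature.

**Reward Identification.** We take the problem from Drago et al. (2026). Besides their polynomial lower bounds, they state an inapproximability result (their Theorem 4.3) about deleting one query from a minimal sufficient set. We do not use it. Its argument exhibits two distant rewards, whereas a lower bound on Hausdorff distance needs a reward that is far from an entire set. It is also known that noiseless comparisons may fail to determine the reward or the optimal policy (Skalse et al., 2023; Wang et al., 2023). In Theorem 5.1, they determine both to high accuracy, and the obstacle is the number of queries.

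**Sorting Sums.** Fredman (1976) proves a quadratic comparison lower bound for sorting $X+Y$. Dietzfelbinger (1989) proves an $\Omega(m^k)$ bound for sums of up to $k$ out of $m$ numbers, with $k$ fixed, and a $2^{\lfloor m/3\rfloor}$ bound for all subset sums. Chevyrev et al. (2013) construct additive orders whose regions have exponentially many facets. Our key stages borrow the principle behind these results, namely many near-ties that can be flipped one at a time. Those results concern the exact order. The new step here is to make the hidden comparisons control a constant-size feature of every compatible reward, without exposing that feature to other queries.

Ternary linear systems that force superexponential ratios go back to Håstad (1994) and Alon & Vũ (1997). The grouping of digits in Appendix A.2 is that of Yao (1976).

**Tractable Variants.** Cohen-Addad et al. (2025) find the best member of any family of subsets of $d$ elements with $\widetilde O(d^2)$ comparisons. They also sort the family with $O(dB\log(dB))$ comparisons when the weights are integers bounded by $B$. Exponentially fine precision is therefore necessary for lower bounds like ours, and our rewards use $O(H\log(SA))$ bits per entry. Theorem 6.1 is an approximate analogue of their sorting result for real weights.

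Richer feedback also removes the difficulty. Polynomially many queries suffice if the labeler can compare differences of returns (Kane et al., 2019) or point out errors in a proposed ranking (Alon et al., 2026). Ge et al. (2024) separate prediction from estimation under passive sampling, and show that active queries from a continuous feature space make estimation efficient. Our results show that, over trajectories, the separation survives active querying.
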